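Claude

*Autonomous unpublished manuscript*

Article

# Regularization of Linear Copositive Programming Problems by Linear Constraints: Almost Tight Lower Bounds for a Fixed Number of Variables

**Abstract:** The algorithms of Kostyukova and Tchemisova regularize a linear copositive problem by keeping a compact, strictly feasible subfamily of its constraints and replacing the others with finitely many linear inequalities. We show that, on some problems, the number of these inequalities can hardly be reduced, even with auxiliary variables. For every $\varepsilon>0$, we construct problems of arbitrarily large matrix order $p$, with a number of variables depending only on $\varepsilon$, on which the algorithms return $N=2^{\Theta(p)}$ nontrivial inequalities and every regularization of this type needs at least $N^{1-\varepsilon}$. Six variables already force exponentially many inequalities. The proof also gives explicit polytopes with $N$ vertices, dimension bounded in terms of $\varepsilon$, and extension complexity at least $N^{1-\varepsilon}$. This disproves the $O(\sqrt N)$ bound in fixed dimension tentatively conjectured by Kwan, Sauermann, and Zhao.

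## 1. Introduction

In linear *copositive programming* (CoP), an affine matrix function is required to define a quadratic form that is non-negative on the non-negative orthant. This is a *semi-infinite* problem whose constraints are indexed by a simplex. If the Slater condition fails, Lagrange multipliers may not exist and a duality gap may appear. *Regularization* removes these defects by rewriting the constraints.

For general conic problems, the standard tool is facial reduction [1,2]. For CoP, Kostyukova and Tchemisova [3,4] developed a more explicit approach using *immobile indices*, at which the constraint is active on the whole feasible set. The algorithms RLCoP-1, RLCoP-2, and RLCoP-3 of [4] keep a compact family of the original constraints that can be satisfied strictly. They replace the other constraints with linear inequalities, including one group for every vertex of the convex hull of the immobile indices. The result is finite, and we ask how much smaller it could be made.

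Counting vertices does not answer this question, because auxiliary variables can shorten a linear system exponentially. For example, a regular $N$-gon is a projection of a polytope with $O(\log N)$ facets [5,6]. The least number of inequalities in such a description is the *extension complexity*, which Yannakakis [7] characterized by non-negative factorizations.

Strong lower bounds are known for combinatorial problems of growing dimension [8,9], recently also for semidefinite formulations [10]. Much less is known in fixed dimension. Generic polytopes with $N$ vertices need $\Omega(\sqrt N)$ inequalities [6,11], and $O(N^{2/3})$ suffice for every polygon [12]. Kwan, Sauermann, and Zhao [13] proved that $\sqrt N$ is the right order for two models of random polytopes, and tentatively conjectured that $O(\sqrt N)$ holds for all polytopes of any fixed dimension. They also obtained extension complexity $N^{1-o(1)}$, but in a dimension $N^{o(1)}$ that grows with $N$. We know of no earlier lower bound of larger order than $\sqrt N$ in fixed dimension.

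In this paper, we obtain the bound $N^{1-\varepsilon}$ in a dimension depending only on $\varepsilon$. We realize it by copositive problems of order $O(\log N)$ on which the algorithms of [4] return exactly $N$ nontrivial inequalities. The bound applies to every regularization whose semi-infinite part is a compact, strictly feasible subfamily of the original constraints. It persists if second-order cone constraints are allowed in place of linear ones. It does not cover larger semidefinite blocks, or reformulations with a different semi-infinite part.

Several ingredients have precedents. Encoding binary choices by complementarity is standard in CoP [14]. Squares of affine functions underlie the lower bounds in [8,15], and inner products in fixed dimension were used for communication lower bounds in [16]. Our second-moment estimate is a discrete, localized relative of the smoothness of typical projections [17]. The choice of a maximizing scale resembles scaling arguments in regularity theory [18].

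Section 2 defines the size of a regularization and states the results. The copositive problems are constructed in Section 3, and the lower bounds are proved in Section 4. Conclusions follow in Section 5, and two supplementary proofs are placed in Appendix A.

## 2. Problem Statement, Notation, and Main Results

Let $\mathcal S^p$, $\mathcal S^p_+$, and $\mathcal{COP}^p$ denote the sets of symmetric, positive semidefinite, and copositive matrices of order $p$. We study the problem

$$\min_{x\in\mathbb R^n}c^\top x,\quad\text{s.t. }\ \mathcal A(x):=A_0+\sum_{j=1}^nx_jA_j\in\mathcal{COP}^p,\tag{1}$$

where $A_j\in\mathcal S^p$. Let $\mathbf e$ be the all-ones vector and $T:=\{t\in\mathbb R^p_+:\mathbf e^\top t=1\}$. For $\Omega\subset T$, put

$$X(\Omega):=\{x\in\mathbb R^n:t^\top\mathcal A(x)t\ge0\ \ \forall t\in\Omega\}.$$

The feasible set is $X:=X(T)$, and the set of immobile indices is

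$$T_{im}:=\{t\in T:t^\top\mathcal A(x)t=0\ \ \forall x\in X\}.$$

Suppose that $X$ and $T_{im}$ are non-empty. By Section 4 and Proposition 6 of [4], each algorithm RLCoP stops with a finite set $W\subset T_{im}$ containing all vertices of $\operatorname{conv}T_{im}$, and a compact set $\Omega(W)\subset T$, such that

$$X=\{x\in X(\Omega(W)):\mathcal A(x)\tau\ge0\ \ \forall\tau\in W\}.\tag{2}$$

Some feasible point satisfies all constraints indexed by $\Omega(W)$ strictly. The following definition keeps these properties but allows any index set and any linear system.

**Definition 1.** *A regularization of size $s$ of problem (1) consists of a compact set $\Omega\subset T$ and a set*

$$Q=\{x:\exists z\ \text{ with }(x,z)\in\mathcal L,\ \ G_r(x,z)\ge0,\ r=1,\dots,s\},\tag{3}$$

*where $\mathcal L$ is an affine subspace and the functions $G_r$ are affine, such that*

$$X=Q\cap X(\Omega),\qquad\exists\,\bar x\in X:\ t^\top\mathcal A(\bar x)t>0\ \ \forall t\in\Omega.\tag{4}$$

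Equations and auxiliary variables are not counted, and the coefficients are arbitrary real numbers. The extension complexity of a polytope is the least $s$ for which it has the form (3).

Fix an integer $d\ge2$ and an even integer $k\ge2$. For an integer $L\ge1$, set

$$q:=2^L,\qquad m:=dL,\qquad N:=q^d=2^m,\qquad n:=\binom{d+k}{k}.$$

Logarithms are to base 2. The letter $C$ denotes positive constants that depend only on $d$ and $k$ and may change from line to line. "Large $L$" means large in terms of $d$ and $k$.

**Theorem 1.** *For every $L$, there is an explicit feasible problem (1) with $n$ variables and order $p=2nm+2$ that has the following properties.*

(i) *It has exactly $N$ immobile indices. Each algorithm RLCoP returns a system (2) in which exactly $N$ linear inequalities depend on $x$.*

(ii) *For large $L$, the size $s$ of every regularization satisfies*

$$s\ge\frac{N^{1-1/k-2k/d}}{C\log^2N}.\tag{5}$$

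(iii) *If $d=k=2$, so that $n=6$, then for large $L$ the size of every regularization satisfies*

$$s\ge\frac{N^{1/4}}{C\log N}.\tag{6}$$

Taking an even $k>3/\varepsilon$ and $d=k^2$ gives the following consequence.

**Corollary 1.** *For every $\varepsilon>0$, there are a number $n$ and problems (1) with $n$ variables and arbitrarily large order $p$ whose least regularization size lies between $N^{1-\varepsilon}$ and $N$, where $N=|T_{im}|=2^{(p-2)/(2n)}$.*

Let $Y:=\{0,1/q,\dots,(q-1)/q\}^d$, so that $|Y|=N$. For $y\in\mathbb R^d$, let $v(y)\in\mathbb R^n$ be the vector of all monomials in $y$ of degree at most $k$, including the constant 1.

**Theorem 2.** *The polytope $\Pi:=\operatorname{conv}\{v(y):y\in Y\}$ has $N$ vertices and dimension at most $n-1$. For large $L$, its extension complexity $s$ satisfies (5), and also (6) if $d=k=2$.*

The exponent in (5) exceeds $1/2$ for $k=4$ and $d=33$. Hence the conjecture from [13] is false.

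**Theorem 3.** *Allow each of the $s$ constraints in (3) to have the form $G_r(x,z)\in\mathcal S^2_+$, with $G_r$ affine. Then parts (ii) and (iii) of Theorem 1 remain true with the right-hand sides divided by $\log N$.*

This covers second-order cone constraints, since one in $\mathbb R^j$ can be written using auxiliary variables and at most $j$ blocks of order two [5].

## 3. A Family of Copositive Problems and Its Immobile Indices

In this section, we construct the problems of Theorem 1 and show that each of their regularizations yields a non-negative factorization.

The points of $Y$ can be generated one binary digit at a time. For $\ell=1,\dots,m$ and $b\in\{0,1\}$, consider the map of $\mathbb R^d$ that replaces $y_j$ with $(y_j+b)/2$, where $j\equiv\ell\pmod d$, and leaves the other coordinates unchanged. Starting from the origin and applying these maps with digits $b_1,\dots,b_m$ gives a bijection from $\{0,1\}^m$ onto $Y$. By the binomial formula, the map with parameters $\ell,b$ sends $v(y)$ to $R_{\ell,b}v(y)$ for a fixed non-negative matrix $R_{\ell,b}$.

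Let $u$ consist of a scalar $u_0$ and $2m$ blocks $u_{\ell,b}\in\mathbb R^n$. Define the linear maps

$$w_0(u):=u_0v(\mathbf 0),\qquad w_\ell(u):=R_{\ell,0}u_{\ell,0}+R_{\ell,1}u_{\ell,1},$$

and the quadratic form

$$\Phi(u):=\sum_{\ell=1}^m\Big(\|u_{\ell,0}+u_{\ell,1}-w_{\ell-1}(u)\|_2^2+2(\mathbf e^\top u_{\ell,0})(\mathbf e^\top u_{\ell,1})\Big).\tag{7}$$

For $t=(u,\theta)\in\mathbb R^{p-1}\times\mathbb R$, define the constraint matrix by

$$t^\top\mathcal A(x)t:=\Phi(u)+2\theta\,x^\top w_m(u)+\theta^2.\tag{8}$$

The objective vector is arbitrary. Every term of (7) is non-negative for $u\ge0$, so $\mathbf 0\in X$.

**Proposition 1.** *The non-negative zeros of $\Phi$ are the non-negative multiples of $N$ vectors $u(y)$, $y\in Y$, with $w_m(u(y))=v(y)$. Moreover,*

$$T_{im}=\{t\in T:t^\top A_0t=0\}=\big\{(u(y),0)/\mathbf e^\top u(y):y\in Y\big\},\tag{9}$$

*and part (i) of Theorem 1 holds.*

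**Proof.** For $u\ge0$, the equality $\Phi(u)=0$ means that, at each level $\ell$, one block is zero and the other equals $w_{\ell-1}(u)$. If $u_0=0$, induction gives $u=\mathbf 0$.

Suppose that $u_0=1$. By induction, $w_{\ell-1}(u)$ is the monomial vector of the point generated by the first $\ell-1$ digits. It is nonzero, so the choice of the nonzero block determines the next digit $b_\ell$. Every sequence of digits is possible. This proves the first assertion.

An immobile index must be active at $x=\mathbf 0$, which forces $\Phi(u)=0$ and $\theta=0$. Conversely, (8) vanishes at such an index for all $x$. This proves (9).

The supports of the vectors $u(y)$ are pairwise incomparable. Hence all immobile indices are vertices of $\operatorname{conv}T_{im}$, and $W=T_{im}$ in (2). For $\tau=(u(y),0)$, only the last component of $\mathcal A(x)\tau$ depends on $x$, and it equals $v(y)^\top x$. $\square$

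**Proposition 2.** *For the problem defined by (8), the following statements hold.*

(i) *If $v(y)^\top x>0$ for all $y\in Y$, then $\lambda x\in X$ for some $\lambda>0$.*

(ii) *If a compact set $\Omega\subset T$ and a convex set $Q$ satisfy (4), then $\min_{x\in Q}v(y)^\top x=0$ for every $y\in Y$.*

**Proof.** (i) By Proposition 1, $\Phi$ is positive on the compact set

$$\{u\ge0:\mathbf e^\top u=1,\ x^\top w_m(u)\le0\}.$$

For small $\lambda>0$, we therefore have $\Phi(u)\ge\lambda^2(x^\top w_m(u))^2$ on this set and, by homogeneity, on the cone it generates. For such $u$, completing the square in $\theta$ gives $t^\top\mathcal A(\lambda x)t\ge0$. For the remaining $u\ge0$ and all $\theta\ge0$, each term of this form is non-negative.

(ii) By (4), the set $\Omega$ contains no immobile index. By (9), $t^\top A_0t>0$ on $\Omega$. Since $\Omega$ is compact, $X(\Omega)$ is a neighborhood of the origin.

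Let $x\in Q$. As $\mathbf 0\in Q$ and $Q$ is convex, we have $\lambda x\in Q\cap X(\Omega)=X$ for small $\lambda>0$. Substituting $t=(u(y),\theta)$ gives

$$2\theta\lambda\,v(y)^\top x+\theta^2\ge0\quad\forall\theta>0.$$

Thus $v(y)^\top x\ge0$ on $Q$, with equality at the origin. $\square$

Identify an affine function $f$ on $\mathbb R^d$ with its coefficient vector in $\mathbb R^{d+1}$, and let $K$ be the unit $\ell_1$-ball of this space. Then $|f(y)|\le1$ for $f\in K$ and $y\in Y$. Let $K'$ consist of those $f\in K$ that have no zero in $Y$. The set $K\setminus K'$ has Lebesgue measure zero.

**Proposition 3.** *If the problem defined by (8) has a regularization of size $s$, then there are non-negative functions $\alpha_r$ on $K'$ and $\beta_r$ on $Y$ such that*

$$f(y)^k=\sum_{r=1}^s\alpha_r(f)\beta_r(y)\quad\forall f\in K',\ \forall y\in Y.\tag{10}$$

**Proof.** By Proposition 2(ii) and linear programming duality, there are multipliers $\beta_r(y)\ge0$ with

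$$v(y)^\top x=\sum_{r=1}^s\beta_r(y)G_r(x,z)\quad\forall(x,z)\in\mathcal L.$$

Let $x(f)$ be the coefficient vector of the polynomial $f^k$. For $f\in K'$, we have $v(y)^\top x(f)=f(y)^k>0$ on $Y$. By Proposition 2(i), some positive multiple $\lambda x(f)$ lies in $Q$. Choose a corresponding $z$ in (3) and put $\alpha_r(f):=G_r(\lambda x(f),z)/\lambda$. $\square$

## 4. Lower Bounds for the Size of a Regularization

We now estimate the number of terms in (10). Throughout this section, $L$ is large and $\delta:=N^{-1/k}$. For a non-empty set $S\subset Y$, define

$$h_S(f):=\min_{y\in S}|f(y)|,\qquad\nu_S(f,\rho):=\big|\{y\in S:|f(y)|\le\rho\}\big|,$$

$$\Xi_S(f):=\Big(\frac{h_S(f)}{\delta}\Big)^k\nu_S(f,\delta),\qquad\Gamma:=\max_{S}\int_K\Xi_S(f)\,df.$$

The quantity $\Xi_S(f)$ is large only if the values of $f$ on $S$ leave a gap around zero while many of them lie close to that gap. We first show that a short factorization makes $\Gamma$ large. We then show that $\Gamma$ is small.

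### 4.1. Reduction to Subsets of the Grid

The next lemma allows a small error, which will be needed for Theorem 3.

**Lemma 1.** *Suppose that $s\le N$ and that non-negative functions $\alpha_r,\beta_r$ satisfy*

$$\Big|f(y)^k-\sum_{r=1}^s\alpha_r(f)\beta_r(y)\Big|\le N^{-3}\quad\forall f\in K',\ \forall y\in Y.\tag{11}$$

*Then $N^{1-1/k}\le Cs\,\Gamma\log N$.*

**Proof.** Discard the terms with $\beta_r\equiv0$ and rescale the others so that $\max_y\beta_r(y)=1$. Then $\alpha_r\le2$ by (11). Let $\mathcal F$ be the list of non-empty sets

$$\{y\in Y:2^{-j}<\beta_r(y)\le2^{1-j}\},\qquad1\le r\le s,\quad1\le j\le3m.$$

Suppose that $y$ belongs to a set $S\in\mathcal F$ arising from $\beta_r$, and let $y_0\in S$ attain $h_S(f)$. Then

$$\alpha_r(f)\beta_r(y)\le2\alpha_r(f)\beta_r(y_0)\le2h_S(f)^k+2N^{-3}.$$

The terms with $\beta_r(y)\le2^{-3m}=N^{-3}$ contribute at most $2N^{-2}$ in total. Consequently,

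$$f(y)^k\le5N^{-2}+2\sum_{S\in\mathcal F:\,y\in S}h_S(f)^k.$$

If $\delta/2\le f(y)\le\delta$, then $f(y)^k\ge2^{-k}/N\ge10N^{-2}$, and hence

$$\sum_{S\in\mathcal F:\,y\in S}\big(h_S(f)/\delta\big)^k\ge2^{-k-2}.$$

Summing over these points $y$, we obtain

$$2^{-k-2}\,\big|\{y\in Y:\delta/2\le f(y)\le\delta\}\big|\le\sum_{S\in\mathcal F}\Xi_S(f)\quad\forall f\in K'.\tag{12}$$

The functions $\alpha_r$ no longer appear, so their measurability is not required.

For a fixed $y$, the set of $f\in K$ with $\delta/2\le f(y)\le\delta$ has measure at least $\delta/C$. Indeed, we may choose any linear part of $\ell_1$-norm at most $1/4$ and then choose the constant term in an interval of length $\delta/2$. Integrating (12) gives $N\delta/C\le3ms\,\Gamma$. $\square$

### 4.2. A Localized Second-Moment Estimate

Fix an even $C^\infty$ function $\varphi$ on $\mathbb R$ with $\mathbf 1_{[-1,1]}\le\varphi\le\mathbf 1_{[-2,2]}$. We correct it by its own dilations so that its first $d$ moments vanish.

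**Lemma 2.** *There are numbers $\gamma_l$, $l\in\mathbb Z$, depending only on $d$ and $k$, with finitely many nonzero and $\sum_l|\gamma_l|\le1/2$, such that*

$$\psi(\xi):=\varphi(\xi)+\sum_l\gamma_l\,8^{-kl}\varphi(8^{-l}\xi)\tag{13}$$

*is the $d$-th derivative of a smooth, compactly supported function $\Psi$.*

**Proof.** Let $E:=\{j+1-k:0\le j<d,\ j\text{ even}\}$. Since $k$ is even, $E$ consists of odd integers. Define $\gamma_l$ by the identity of Laurent polynomials

$$1+\sum_l\gamma_l\zeta^l=\prod_{e\in E}\big(1-8^{-|e|}\zeta^{\operatorname{sgn}e}\big).\tag{14}$$

The sum of $8^{-|e|}$ over all odd integers is $16/63$, so

$$\sum_l|\gamma_l|\le\prod_{e\in E}(1+8^{-|e|})-1\le\exp(16/63)-1<1/2.$$

For $0\le j<d$, a change of variables gives

$$\int\xi^j\psi(\xi)\,d\xi=\Big(1+\sum_l\gamma_l8^{(j+1-k)l}\Big)\int\xi^j\varphi(\xi)\,d\xi.$$

For odd $j$, the second factor is zero. For even $j$, the first is zero, because (14) vanishes at $\zeta=8^e$ for every $e\in E$. Hence the $d$-fold primitive of $\psi$, taken from $-\infty$, has compact support. $\square$

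For $\eta>0$, put

$$Z_S(f,\eta):=\sum_{y\in S}\psi\big(f(y)/\eta\big),\qquad V_S(f,\eta):=\frac{Z_S(f,\eta)^2}{\max\{1,\nu_S(f,3q^2\eta)\}}.$$

**Lemma 3.** *For every non-empty $S\subset Y$ and every $0<\eta\le q^{-2}$,*

$$\int_KV_S(f,\eta)\,df\le C.$$

**Proof.** Put $\lambda:=q^2\eta\le1$, and fix a smooth probability density $\omega$ on $\mathbb R^{d+1}$ supported in $K$. Since $K-\lambda g\subset2K$ for $g\in K$, we have

$$\int_KV_S(f,\eta)\,df\le\int_{2K}\int V_S(f_0+\lambda g,\eta)\,\omega(g)\,dg\,df_0.\tag{15}$$

It suffices to bound the inner integral for each fixed $f_0$. Let

$$S_0:=\{y\in S:|f_0(y)|\le2\lambda\},\qquad\xi_y(g):=\frac{f_0(y)+\lambda g(y)}{\eta}.$$

For large $L$, the support of $\psi$ lies in $[-q^2,q^2]$. As $|g(y)|\le1$ for $g\in K$, it follows that

$$Z_S(f_0+\lambda g,\eta)=\sum_{y\in S_0}\psi(\xi_y(g)),\qquad\nu_S(f_0+\lambda g,3\lambda)\ge|S_0|.\tag{16}$$

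Take distinct $y,y'\in S_0$. They differ by at least $1/q$ in some coordinate, so there is an affine function $a$ with

$$a(y)=1,\qquad a(y')=0,\qquad\|a\|_1\le2q.$$

Let $\partial_a$ denote differentiation with respect to $g$ in the direction $a$. Then $\partial_a\xi_y=q^2$ and $\partial_a\xi_{y'}=0$, whence

$$\psi(\xi_y)\psi(\xi_{y'})=q^{-2d}\,\partial_a^d\big[\Psi(\xi_y)\psi(\xi_{y'})\big].$$

Integrating by parts $d$ times, we get

$$\Big|\int\psi(\xi_y)\psi(\xi_{y'})\,\omega\,dg\Big|\le q^{-2d}\|\Psi\|_\infty\|\psi\|_\infty\int|\partial_a^d\omega|\,dg\le Cq^{-d}=\frac CN.$$

Each diagonal term is at most $\|\psi\|_\infty^2$. Therefore,

$$\int Z_S(f_0+\lambda g,\eta)^2\,\omega(g)\,dg\le C|S_0|+C|S_0|^2/N\le C|S_0|.$$

By the inequality in (16), the inner integral in (15) is at most $C$. $\square$

### 4.3. Choice of a Maximizing Scale

**Lemma 4.** *We have $\Gamma\le Cq^{2k}\log N$.*

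**Proof.** Fix $S$ and a function $f\in K'$ with $\Xi_S(f)>0$. Then $0<h_S(f)\le\delta$. Consider the non-negative sequence

$$H_i:=8^{-ki}\sum_{y\in S}\varphi\big(8^{-i}f(y)\big),\qquad i\in\mathbb Z.$$

It vanishes for all sufficiently negative $i$ and tends to zero as $i\to+\infty$. Hence it attains a positive maximum $H$ at some $i_*$. Put $\eta:=8^{i_*}$. We claim that

$$h_S(f)\le2\eta,\qquad\nu_S(f,\rho)\le(8\rho)^kH\ \ \forall\rho>0,\qquad Z_S(f,\eta)\ge\tfrac12\eta^kH.\tag{17}$$

The first inequality holds because $H_{i_*}>0$. For the second, choose $i$ with $\rho\le8^i<8\rho$ and note that $\nu_S(f,\rho)\le8^{ki}H_i$. For the third, (13) gives

$$Z_S(f,\eta)=\eta^k\Big(H+\sum_l\gamma_lH_{i_*+l}\Big),$$

and we use $0\le H_i\le H$ and $\sum_l|\gamma_l|\le1/2$.

We distinguish three cases.

(a) If $\eta>q^{-2}$, then $H\le N\eta^{-k}\le Nq^{2k}$. Since $\delta^k=1/N$,

$$\Xi_S(f)\le\nu_S(f,\delta)\le(8\delta)^kH\le8^kq^{2k}.$$

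(b) If $\eta<N^{-2}$, then $h_S(f)/\delta\le2/N$, and $\Xi_S(f)\le2^kN^{1-k}\le2^k$.

(c) If $N^{-2}\le\eta\le q^{-2}$, then $\nu_S(f,3q^2\eta)\ge1$ by the first inequality in (17). The inequalities in (17) give

$$\Xi_S(f)\le16^k\eta^kH,\qquad V_S(f,\eta)\ge\frac{(\eta^kH/2)^2}{(24q^2\eta)^kH}=\frac{\eta^kH}{4(24q^2)^k}.$$

Thus $\Xi_S(f)\le Cq^{2k}V_S(f,\eta)$.

Combining the cases, for every $f\in K'$ we have

$$\Xi_S(f)\le Cq^{2k}\Big(1+\sum_{i:\ N^{-2}\le8^i\le q^{-2}}V_S(f,8^i)\Big).$$

The sum has $O(\log N)$ terms. Integration and Lemma 3 complete the proof. $\square$

For the smallest parameters, a direct computation gives more. It is carried out in Appendix A.1.

**Lemma 5.** *If $d=k=2$, then $\Gamma\le CN^{1/4}$.*

### 4.4. Proofs of Theorems 1 and 2

**Proposition 4.** *For large $L$, the number $s$ of terms in any non-negative factorization satisfying (11) obeys (5), and also (6) if $d=k=2$.*

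**Proof.** Both bounds are trivial if $s>N$. Otherwise, combine Lemma 1 with Lemma 4, using $q^{2k}=N^{2k/d}$, or with Lemma 5. $\square$

**Proof of Theorem 1.** Part (i) is contained in Proposition 1. Parts (ii) and (iii) follow from Propositions 3 and 4. $\square$

**Proof of Theorem 2.** For $y_0\in Y$, the function $\|y-y_0\|_2^2$ is linear in $v(y)$ and is minimized only at $y_0$. Hence all $N$ points $v(y)$ are vertices. Their constant coordinate is 1, so $\dim\Pi\le n-1$.

Suppose that $\Pi$ has the form (3). For each $y\in Y$, choose an auxiliary vector $z(y)$ for the point $v(y)$, and put $\beta_r(y):=G_r(v(y),z(y))$. The coefficient vector of $f^k$ defines a linear function that is non-negative on $\Pi$. Linear programming duality gives

$$f(y)^k=\alpha_0(f)+\sum_{r=1}^s\alpha_r(f)\beta_r(y)$$

with all $\alpha_r(f)\ge0$. Apply Proposition 4 to these $s+1\le2s$ terms. $\square$

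Theorem 3 is proved in Appendix A.2.

**Remark 1.** *On the problems of Corollary 1, the algorithms of [4] stop after at most $N+1$ iterations, since every iteration but the last adds an immobile index. Any method that ends with a regularization in the sense of Definition 1, and adds only $p^{O(1)}$ inequalities per iteration, needs at least $N^{1-\varepsilon}/p^{O(1)}$ iterations. This holds whichever auxiliary problems it solves.*

## 5. Conclusions

The finite systems produced by the immobile index algorithms can be exponentially large and still almost as small as possible. On the problems constructed here, no choice of the retained index set, the linear constraints, or the auxiliary variables reduces $N$ inequalities to fewer than $N^{1-\varepsilon}$. The number of decision variables depends only on $\varepsilon$. A regularization of polynomial size for all copositive problems must therefore change the semi-infinite constraints themselves, or use constraints beyond linear and second-order cone ones.

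Our construction uses $\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ variables as $\varepsilon\to0$. We do not know whether a single dimension works for every $\varepsilon$, or whether the exponent $1-\varepsilon$ holds for semidefinite constraints of unrestricted order.

## Appendix A

### Appendix A.1.

Here we prove Lemma 5. We have $N=q^2$ and $\delta=1/q$. Fix $S\subset Y$, and for $j\ge1$ put

$$\chi_j:=\mathbf 1_{[-\delta,\delta]}-2^j\,\mathbf 1_{[-2^{-j}\delta,\,2^{-j}\delta]},\qquad Z_j(f):=\sum_{y\in S}\chi_j(f(y)).$$

Direct integration gives

$$\int\chi_j=0,\qquad\int|\xi\chi_j(\xi)|\,d\xi\le2\delta^2,\qquad\int\chi_j^2\le2^{j+2}\delta.$$

If $\Xi_S(f)>0$, then $2^{-j}\delta<h_S(f)\le2^{1-j}\delta$ for some $j\ge1$. For this $j$, we have $Z_j(f)=\nu_S(f,\delta)$. Hence

$$\Xi_S(f)\le\sum_{j\ge1}4^{1-j}|Z_j(f)|.\tag{A1}$$

Fix a smooth, compactly supported function $\omega_1\ge\mathbf 1_K$, and expand $\int Z_j^2\,\omega_1\,df$. Each diagonal term is at most $C2^j\delta$, as is seen by integrating first over the constant coefficient of $f$.

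Now let $y\ne y'$ and $\rho:=\|y-y'\|_2\le\sqrt2$. Use as coordinates of $f$ its value at $y$ and its derivatives in the unit directions parallel and perpendicular to $y'-y$. This linear change of coordinates and its inverse have uniformly bounded norms. The image of $\omega_1\,df$ under $f\mapsto(f(y),f(y'))$ therefore has a density

$$F(\xi,\xi')=\rho^{-1}F_0\big(\xi,(\xi'-\xi)/\rho\big),$$

where the second derivatives of $F_0$ are bounded uniformly in $y,y'$. Thus $|\partial_\xi\partial_{\xi'}F|\le C\rho^{-3}$, and

$$|F(\xi,\xi')-F(\xi,0)-F(0,\xi')+F(0,0)|\le C\rho^{-3}|\xi\xi'|.$$

Since $\int\chi_j=0$, the term corresponding to $(y,y')$ has absolute value at most $C\delta^4\rho^{-3}$.

On the planar grid, $\sum_{y'\ne y}\|y-y'\|_2^{-3}\le Cq^3$. It follows that

$$\int_KZ_j^2\,df\le CN(2^j\delta+\delta^4q^3)\le C2^jq.$$

By (A1) and the Cauchy–Schwarz inequality,

$$\int_K\Xi_S\,df\le C\sqrt q\sum_{j\ge1}2^{-3j/2}\le CN^{1/4}.\qquad\square$$

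### Appendix A.2.

Here we prove Theorem 3. We may assume that $s\le N$. The first step is the conic version of the factorization argument (see [19]).

The smallest face of $(\mathcal S^2_+)^s$ containing all feasible tuples $(G_r(x,z))_r$ is a product of faces. Add the equations of its linear span to $\mathcal L$ and restrict each block to its face. This gives a strictly feasible description of $Q$ with blocks of order at most two. Using conic duality in the proof of Proposition 3, we obtain positive semidefinite matrices $U_r(f)$ and $B_r(y)$, of order at most two, such that

$$f(y)^k=\sum_{r=1}^s\operatorname{trace}\big(U_r(f)B_r(y)\big)\quad\forall f\in K',\ \forall y\in Y.\tag{A2}$$

For each $r$, compress both factors to the range of $\sum_yB_r(y)$. Apply mutually inverse congruences that make this sum the identity and preserve (A2). Then

$$\operatorname{trace}B_r(y)\le2,\qquad\operatorname{trace}U_r(f)=\sum_{y\in Y}\operatorname{trace}\big(U_r(f)B_r(y)\big)\le N.$$

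Pad the factors with zeros so that all have order two.

Let $M:=N^6$ and $a_j:=(\cos(\pi j/M),\sin(\pi j/M))^\top$ for $0\le j<M$. In a spectral decomposition of each factor, replace every eigenvector with a nearest vector $\pm a_j$. Each term of (A2) changes by at most $CN/M$, so the sum changes by at most $CN^{-4}\le N^{-3}$. The new $r$-th term has the form

$$\sum_{j,l}\alpha_{r,j}(f)\,(a_j^\top a_l)^2\,\beta_{r,l}(y),\qquad\alpha_{r,j},\ \beta_{r,l}\ge0.$$

For fixed $j$, the numbers $(a_j^\top a_l)^2=\tfrac12\big(1+\cos(2\pi(j-l)/M)\big)$ are the values of an affine function at the vertices of a regular $M$-gon, and they are non-negative. This polygon has extension complexity $O(\log M)$ [5,6]. As in the proof of Theorem 2, the matrix $\big((a_j^\top a_l)^2\big)_{j,l}$ therefore has a non-negative factorization with $O(\log N)$ terms.

We have obtained (11) with at most $Cs\log N$ terms. Proposition 4 completes the proof. $\square$
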